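# Minimax Variable Selection in Multi-Group Discriminant Analysis Below the $s\log p$ Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of $s$ relevant variables out of $p$ in discriminant analysis with $G$ Gaussian groups and an unknown covariance matrix. Gaynanova and Kolar proved exact recovery under an irrepresentable condition, for bounded $G$ and a sample size $n$ of order $Gs\log p$. We show that for every well-conditioned covariance matrix, a polynomial-time stepwise procedure succeeds once $n\gtrsim s+G$ and $n\rho_{\min}^2\gtrsim \log p+\sqrt{G\log p}$. Here $\rho_{\min}$ is the smallest partial correlation between a relevant variable and the group label. No irrepresentable condition is used, and the separation between the groups is unrestricted. A lower bound shows that the signal condition is necessary for every method. For $G\le\log p$ this determines the minimax sample size, which can be as small as $s\log(p)/G$. We also remove the $s\log p$ sample size condition for the convex estimator that Gaynanova and Kolar analyzed.

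## 1 Introduction

Suppose that $n$ independent observations in $\mathbb R^p$ come from $G$ groups with distributions $\mathcal N(\mu_g,\Sigma)$, where $p$ may far exceed $n$. The Bayes classifier uses a variable only if it has a nonzero coefficient in one of the vectors $\Sigma^{-1}(\mu_g-\mu_1)$. Let $A$ be the set of such variables, and put $s=|A|$ and $k=G-1$. We ask how many observations are needed to identify $A$ when the means and $\Sigma$ are unknown.

Kolar and Liu [12] studied this question for two groups. For several groups, Gaynanova, Booth and Wells [9] proposed the convex MGSDA estimator. Gaynanova and Kolar [10] proved that, for bounded $G$ and under an irrepresentable condition, MGSDA recovers $A$ with probability $1-\mathcal O(1/\log n)$. Up to factors that depend on $\Sigma$ and on the separation between the groups, they require

$$n\gtrsim ks\log p,\qquad n\Psi_{\min}^2\gtrsim ks\log p, \tag{1.1}$$

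where $\Psi_{\min}$ is the smallest nonzero row norm of the matrix of discriminant directions. They leave growing $G$ for future work.

Later selection guarantees for penalized multi-group methods also use irrepresentability [15, 23], while [4, 8] concern estimation and prediction. Likelihood-based selection is known to be consistent when $p=o(\sqrt n)$ or after marginal screening [11], and when $p/n$ tends to a limit below one [19]. Abramovich and Pensky [1] allow growing $G$ and obtain the rate $\log p+\sqrt{G\log p}$ for finding the variables whose *means* differ between groups. That set can be found one coordinate at a time, and in general it differs from $A$ unless $\Sigma$ is diagonal. In regression, several responses are known to reduce the sample size below $s\log p$, under irrepresentability [18] or for noiseless measurements with independent entries [6].

We prove that for every $\Sigma$ with eigenvalues bounded above and below, $A$ can be recovered in polynomial time when

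$$n\gtrsim s+G,\qquad n\rho_{\min}^2\gtrsim\log p+\sqrt{k\log p}. \tag{1.2}$$

The partial correlation $\rho_{\min}$ is defined in §3. It is comparable to $\Psi_{\min}$ when the separation is bounded, but our constants do not depend on the separation. The second condition in (1.2) is weaker than its counterpart in (1.1) by a factor of order at least $s\sqrt k$, and no method can weaken it further.

The difficulty is that (1.2) allows $n\ll s\log(p/s)$. In that range the $s\times s$ submatrices of the sample covariance matrix are not all well conditioned, so arguments based on its restricted eigenvalues do not apply. We show instead that on a set which differs from $A$ in $\ell$ variables, the normalized data lie within squared Frobenius distance $\mathcal O(\ell\log(p)/n)$ of well-behaved data. We then modify the deletion step of stepwise discriminant analysis [16, Chapter 12] so that it tolerates perturbations of this size. The idea of playing additions against deletions comes from Zhang's analysis of greedy regression [24]. Union bounds stratified by the distance to the true support are standard; see [22].

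The procedure is defined in §2, and §3 treats its population counterpart. In §4 we state the main result and an improved guarantee for MGSDA. The lower bound is in §5, open questions are in §6, and all proofs are in §7.

## 2 Preliminaries

We write $\|\cdot\|_2$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The largest $\ell_1$ and $\ell_2$ norms of a row of a matrix are $\|\cdot\|_\infty$ and $\|\cdot\|_{\infty,2}$. One set in a subscript selects rows, and two sets select a submatrix. The letters $c,C$ denote positive constants that may change from line to line and depend at most on the number $\gamma$ in (C1) below. We assume $p\ge2$ and $s\ge1$, fix $\delta\in(0,1/2]$, and put

$$L=\log(p/\delta),\qquad \varepsilon_t=\frac{t+\sqrt{kt}}n,\qquad\varepsilon=\varepsilon_L .$$

The group sizes $n_g\ge1$ are fixed and need not be balanced. Random labels are discussed in §4. Let $\nu=n-G$, let $W$ be the pooled sample covariance matrix, and put $S=(\nu/n)W$. As in [9, 10], let $D\in\mathbb R^{p\times k}$ have columns

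$$D_r=\sqrt{\frac{n_{r+1}}{nN_rN_{r+1}}}\sum_{g\le r}n_g(\bar X_g-\bar X_{r+1}),\qquad N_r=\sum_{g\le r}n_g,$$

and let $\Delta=\mathbb ED$. An orthogonal transformation of the observations gives $S=UU^\top$ with $U\in\mathbb R^{p\times\nu}$, where the columns of $D-\Delta$ and $U$ are independent $\mathcal N(0,\Sigma/n)$. The matrix $\Psi=\Sigma^{-1}\Delta$ has rows $\psi_j^\top$ and row support $A$, and $\Psi_{\min}=\min_{j\in A}\|\psi_j\|_2$.

For a set $B$ with $|B|<\nu$, define

$$f(B)=\log\frac{\det(S_{BB}+D_BD_B^\top)}{\det S_{BB}}=\log\det(I+D_B^\top S_{BB}^{-1}D_B),$$

$$\phi(B)=f(B)-\sum_{i=0}^{|B|-1}\log\Big(1+\frac k{\nu-i}\Big),\qquad J_\tau(B)=\phi(B)-\tau|B|.$$

Thus $e^{-f(B)}$ is Wilks' lambda, and the sum in $\phi$ removes the typical contribution of noise. For a positive definite $P$ and a matrix $Q$ with the same row index set, put

$$r_j(P,Q)=1-\frac{[(P+QQ^\top)^{-1}]_{jj}}{[P^{-1}]_{jj}}\in[0,1).$$

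By Cramer's rule,

$$f(B)-f(B\setminus j)=-\log\{1-r_j(S_{BB},D_B)\}. \tag{2.1}$$

**The deletion path of $B$.** Let $\widetilde S$ be obtained from $S_{BB}$ by raising every eigenvalue below $\omega=1/(16\gamma)$ to $\omega$. Put $B_0=B$. Obtain $B_{i+1}$ from $B_i$ by deleting an index $j$ that minimizes $r_j(\widetilde S_{B_iB_i},D_{B_i})$, and continue until the set is empty. The matrix $\widetilde S$ is computed once for the whole path.

**Stabilized Stepwise Discriminant Analysis (SSDA).** The tuning parameter is $\tau_*\in(0,1]$. Start from $B=\emptyset$ and from the number $\tau\in(1/2,1]$ of the form $2^i\tau_*$. Repeatedly apply the first of the following rules that is available.

1. If a set $B_i$ on the deletion path has $J_\tau(B_i)\ge J_\tau(B)+\tau/4$, move to $B_i$.
2. If $|B|+1<\nu$ and some $j\notin B$ has $J_\tau(B\cup j)\ge J_\tau(B)+\tau/4$, move to $B\cup j$.
3. If $\tau>\tau_*$, halve $\tau$. Otherwise stop and return $\widehat A=B$.

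Any choice among the available moves within a rule is allowed. Each iteration takes polynomially many matrix operations.

## 3 Variable Selection in the Population Setting

In this section we define the strength of a variable and compare the information in omitted variables with that in superfluous ones. Our only structural assumption is the following.

**(C1)** Bounded spectrum. The eigenvalues of $\Sigma$ lie in $[1/\gamma,\gamma]$.

Let $K_B=\Delta_B^\top\Sigma_{BB}^{-1}\Delta_B$, $K=K_A$ and $\kappa=\|K\|_2$. Since $\Delta=\Sigma\Psi$, we have $K_B=K$ whenever $A\subseteq B$. For $j\in B$ put $\rho_j^2(B)=r_j(\Sigma_{BB},\Delta_B)$. This is the squared partial multiple correlation of variable $j$ with the group indicators, given the other variables in $B$. Write $\rho_j=\rho_j(A)$ and $\rho_{\min}=\min_{j\in A}\rho_j$. The Woodbury identity gives

$$\rho_j^2=\frac{\psi_j^\top(I+K)^{-1}\psi_j}{(\Sigma_{AA}^{-1})_{jj}},\qquad\text{so that}\qquad \frac{\Psi_{\min}^2}{\gamma(1+\kappa)}\le\rho_{\min}^2\le\gamma\Psi_{\min}^2. \tag{3.1}$$

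We measure the information that $B$ lacks by

$$R(B)=\operatorname{Tr}\{(K-K_B)(I+K)^{-1}\}.$$

**Theorem 1.** *Under (C1), every set $B$ satisfies*

$$\gamma^{-2}\sum_{j\in A\setminus B}\rho_j^2\le R(B)\le\min(|A\setminus B|,k),\qquad \sum_{j\in B\setminus A}\rho_j^2(B)\le2\gamma^2R(B).$$

The last inequality says that irrelevant variables can look useful only to the extent that relevant ones are missing. None of the bounds involves $\kappa$. Taking $B=\emptyset$ gives $\rho_{\min}^2\le\gamma^2k/s$. For bounded $G$, the signal condition in (1.2) therefore already forces $n\gtrsim s\log p$. For growing $G$ it does not.

## 4 Consistent Variable Selection of SSDA and MGSDA

Our main result bounds the number of selection errors by the number of weak variables.

**Theorem 2.** *Assume (C1). There are constants $C_1,C_2,C_3\ge1$, depending only on $\gamma$, with the following property. If*

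$$n\ge\max(2G,\,C_1s)\qquad\text{and}\qquad C_1\varepsilon\le\tau_*\le1,$$

*then with probability at least $1-\delta$, SSDA stops after at most $C_3s\log\{n(1+\kappa)\}$ moves, visits only sets of size at most $C_3s$, and satisfies*

$$|\widehat A\,\triangle\, A|\le C_3\,\big|\{j\in A:\rho_j^2<C_2\tau_*\}\big|. \tag{4.1}$$

*In particular, if $n\ge\max(2G,C_1s)$ and*

$$n\rho_{\min}^2\ge C_1C_2\Big\{\log(p/\delta)+\sqrt{(G-1)\log(p/\delta)}\Big\}, \tag{4.2}$$

*then the choice $\tau_*=C_1\varepsilon$ gives $\widehat A=A$ with probability at least $1-\delta$.*

The procedure uses $\gamma$, but it does not use $s$, $\kappa$ or $\rho_{\min}$.

To compare with [10], assume (C1) and take the tuning parameter that the proof in [10] requires (see §4.2). Their hypotheses then imply $n\rho_{\min}^2\gtrsim ks\log(p-s)$. If $\|(\Sigma_{AA}+\Delta_A\Delta_A^\top)^{-1}\|_2\ge1/(2\gamma)$, this follows from their signal condition and (3.1). Otherwise $\rho_{\min}^2\ge1/2$, and it follows from their sample size condition. The gain of order $s\sqrt k$ in (4.2) thus holds at every separation.

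Random labels with probabilities $\pi_g$ are handled by conditioning. If $n\min_g\pi_g\ge8\log(G/\delta)$, then all $n_g\ge n\pi_g/2$ with probability at least $1-\delta$. On this event, the between-group covariance $\Delta\Delta^\top$ dominates half of its version with weights $\pi_g$. By convexity of the matrix inverse, each $\rho_j^2$ is then at least half of its version with those weights.

### 4.1 Outline of the proof

Write

$$\ell_1(B)=|A\setminus B|,\qquad\ell_2(B)=|B\setminus A|,\qquad\ell=\ell_1+\ell_2,\qquad h(B)=\phi(A)-\phi(B).$$

Let $\mathcal B=\{B:|A\cup B|\le n/32\}$ and $r_0(B)=k/(k+\nu-|B|+1)$. The proof rests on four inequalities, required for all $B\in\mathcal B\setminus\{A\}$ with a constant $a\ge1$.

The first says that the criterion detects missing information:

$$h(B)\ge R(B)/a-a\ell(B)\varepsilon. \tag{4.3}$$

The second says that little is missing when no single addition helps. For all $\tau\in(0,1]$,

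$$\phi(B\cup j)-\phi(B)\le2\tau\ \text{ for all }j\in A\setminus B\quad\Longrightarrow\quad h(B)\le a\{\ell_1(B)\tau+\ell(B)\varepsilon\}. \tag{4.4}$$

Both are trivial for $B=A$. The third bounds the effect of raising the eigenvalues of $S_{BB}$:

$$\log\det\widetilde S-\log\det S_{BB}\le a\ell(B)\varepsilon. \tag{4.5}$$

The fourth provides a cheap deletion. For every $B'\subseteq B$ with $\ell_2(B')\ge1$,

$$\min_{j\in B'}r_j(\widetilde S_{B'B'},D_{B'})\le r_0(B')+a\,\frac{R(B')+\{\ell(B)+\ell(B')\}\varepsilon}{\ell_2(B')}. \tag{4.6}$$

**Lemma 3.** *Assume (C1) and (4.3)–(4.6). There are $C_1,C_2,C_3$, depending only on $a$ and $\gamma$, such that under the conditions on $n$ and $\tau_*$ in Theorem 2, SSDA satisfies (4.1), visits only sets of size at most $C_3s$, and makes at most $C_3\{s\log n+f(A)\}$ moves.*

No probability enters Lemma 3. The next two theorems verify its hypotheses. In both, we assume (C1) and $n\ge\max(2G,Cs)$, and $a$ depends only on $\gamma$.

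**Theorem 4.** *With probability at least $1-\delta/4$, (4.3) and (4.4) hold for all $B\in\mathcal B$.*

**Theorem 5.** *With probability at least $1-\delta/4$, (4.5) and (4.6) hold for all $B\in\mathcal B\setminus\{A\}$.*

### 4.2 The MGSDA estimator

The estimator of [9] is

$$\widehat V\in\arg\min_{V\in\mathbb R^{p\times k}}\Big\{\tfrac12\operatorname{Tr}(V^\top WV)+\tfrac12\|D^\top V-I\|_F^2+\lambda\sum_{i=1}^p\|v_i\|_2\Big\}.$$

Let $s_A$ be the subgradient of the penalty in the optimality conditions of this problem restricted to the rows in $A$. The proof in [10] uses irrepresentability in the form

$$\|\Sigma_{A^cA}\Sigma_{AA}^{-1}s_A\|_{\infty,2}\le1-\alpha, \tag{4.7}$$

which always holds if $\|\Sigma_{A^cA}\Sigma_{AA}^{-1}\|_\infty\le1-\alpha$. Put

$$\sigma^2=\max_{j\notin A}(\Sigma_{jj}-\Sigma_{jA}\Sigma_{AA}^{-1}\Sigma_{Aj}),\qquad \theta=\sqrt{2/n}\,(\sqrt k+2\sqrt L).$$

**Theorem 6.** *Let $\Sigma$ be any positive definite matrix, let $\alpha\in(0,1]$, and let $n\ge\max(2G,32s,C_0L)$ for a suitable absolute constant $C_0$. Suppose that $\lambda>\sigma\theta/\alpha$ and*

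$$\Psi_{\min}>9(1+\kappa)\Big\{\lambda\|\Sigma_{AA}^{-1}\|_\infty+\theta\max_{j\in A}(\Sigma_{AA}^{-1})_{jj}^{1/2}\Big\}.$$

*Outside an event of probability $\delta$, condition (4.7) implies that $\widehat V$ is unique and has row support $A$.*

Compared with [10], the sample size condition drops from $ks\log p$ to $s+G+\log p$, and $n\lambda^2$ drops from $k\log p$ to $k+\log p$. The factor $\sqrt s\,\|(\Sigma_{AA}+\Delta_A\Delta_A^\top)^{-1}\|_2$ in the signal condition is replaced by $\|\Sigma_{AA}^{-1}\|_\infty$. The latter is bounded in $s$ for the Toeplitz and equal correlation matrices used in the simulations of [10].

Theorem 2 in the arXiv version of [10] allows $\lambda$ to be smaller by a factor $1+\kappa$. The last step of the proof of their Theorem 6 does not have this factor, and it cannot hold in general. For $G=2$, $s=1$ and $\Sigma=I$, the residual $Q_A$ defined in §7.5 has norm at least of order $(1+\kappa)^{-1/2}$. Excluding the irrelevant variables then requires $\lambda\gtrsim\sqrt{\log(p)/\{n(1+\kappa)\}}$. Our comparisons use the condition from their proof.

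## 5 Optimality Results

We now show that (4.2) is necessary up to a constant, however the other relevant variables are arranged.

**Theorem 7.** *Let $0<\rho^2\le1/(2\gamma)$. Consider a model that satisfies (C1), has a support $A_0$ of size $s-1$ with all $\rho_j\ge\rho$, and has $\Sigma=\operatorname{diag}(\Sigma_{A_0A_0},I)$. Put $m=p-s+1$, and suppose that*

$$n\rho^2\le\frac{\log m+\sqrt{k\log m}}{128}.$$

*For every estimator of the support there is a model under which it is correct with probability at most $m^{-1/4}+e^{-n/2}$. This model has the same distribution on $A_0$ and a support of the form $A_0\cup j$. It has $\rho_{\min}=\rho$ and satisfies (C1) with $4\gamma$ in place of $\gamma$.*

**Corollary 8.** *Let $\gamma\ge4$, $p\ge\max(2s,100)$ and $0<\rho^2\le\frac14\min(1,k/s)$. Consider all models that satisfy (C1), $|A|=s$ and $\rho_{\min}\ge\rho$, and put*

$$n_*=\frac{\log p+\sqrt{k\log p}}{\rho^2}.$$

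*If $n\le cn_*$, no estimator recovers $A$ with probability at least $3/4$ throughout this class. If $n\ge C(n_*+s+G)$, SSDA does. When $k\le\log p$ we have $s+G\le n_*$, so the minimax sample size is of order $n_*$.*

By Theorem 1, the range of $\rho$ in Corollary 8 is the whole feasible range up to a constant factor. Its upper end shows the effect of the number of groups. Let $k\le s$ and $\rho^2=k/(4s)$. For $k\le\log p$ the minimax sample size is of order $s\log(p)/k$, which is $k^2$ times smaller than the sample size in (1.1). For $\log p\le k\le s$, a sample of size $\mathcal O(s)$ suffices.

## 6 Discussion

Under (C1) and $n\gtrsim s+G$, the single quantity $n\rho_{\min}^2$ determines, up to constants, whether exact selection is possible in the minimax sense. Polynomial time suffices whenever it is.

Three questions remain. When $G\gg\log p$, we have not shown that the condition $n\gtrsim s$ is necessary. Theorem 2 uses an upper bound on the eigenvalues of $\Sigma$, which Theorem 6 does not need, and we do not know whether it can be dropped. Finally, our constants are not optimized, and a practical calibration of $\tau_*$ calls for a numerical study that we have not carried out.

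## 7 Technical Proofs

For disjoint sets $F$ and $M$, define

$$\Sigma_{M\cdot F}=\Sigma_{MM}-\Sigma_{MF}\Sigma_{FF}^{-1}\Sigma_{FM},\qquad\Delta_{M\cdot F}=\Delta_M-\Sigma_{MF}\Sigma_{FF}^{-1}\Delta_F,$$

and define $S_{M\cdot F}$ in the same way as $\Sigma_{M\cdot F}$. Under (C1), the eigenvalues of $\Sigma_{M\cdot F}$ lie in $[1/\gamma,\gamma]$. For $j\notin F$ put

$$H_F=(I+D_F^\top S_{FF}^{-1}D_F)^{-1},\qquad w_j(F)=\Delta_{j\cdot F}^\top/\Sigma_{j\cdot F}^{1/2},$$

$$x_j(F)=w_j(F)^\top H_Fw_j(F),\qquad z_j(F)=\phi(F\cup j)-\phi(F).$$

Block inversion gives

$$K_{F\cup M}=K_F+\Delta_{M\cdot F}^\top\Sigma_{M\cdot F}^{-1}\Delta_{M\cdot F}. \tag{7.1}$$

Hence $w_j(F)=0$ when $A\subseteq F$. The sample version of (7.1) shows that $H_F$ decreases as $F$ grows. The population version of (2.1) gives

$$\rho_j^2(F\cup j)=\frac{x^*}{1+x^*},\qquad x^*=w_j(F)^\top(I+K_F)^{-1}w_j(F). \tag{7.2}$$

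For union bounds we use $t_B=6\ell(B)L$. At most $p^i$ sets have $\ell(B)=i$, and $e^L\ge4$, so

$$\sum_{B\ne A}e^{-t_B}\le\sum_{i\ge1}(pe^{-6L})^i\le\delta/1000. \tag{7.3}$$

The standard facts (F1)–(F5) and Lemmas 9–12 are collected in §7.7.

### 7.1 Proof of Theorem 1

Let $\Psi^B$ equal $\Sigma_{BB}^{-1}\Delta_B$ on the rows in $B$ and zero elsewhere. Let $Z$ consist of its rows in $B\setminus A$. Since $(\Psi^B)^\top\Sigma\Psi^B=(\Psi^B)^\top\Sigma\Psi=K_B$, we have $K_B\succeq Z^\top Z/\gamma$ and

$$K-K_B=(\Psi-\Psi^B)^\top\Sigma(\Psi-\Psi^B)\succeq\gamma^{-1}\big(\Psi_{A\setminus B}^\top\Psi_{A\setminus B}+Z^\top Z\big).$$

The lower bound on $R(B)$ follows from (3.1) and $(\Sigma_{AA}^{-1})_{jj}\ge1/\gamma$. The upper bound holds because $0\preceq K-K_B\preceq I+K$, and $K-K_B$ has rank at most $\min(|A\setminus B|,k)$ by (7.1).

For the last claim, let $P=(I+K_B)^{-1/2}$, and let $y_i$ be the ordered eigenvalues of $P(K-K_B)P$. The matrix $PZ^\top ZP$ is dominated both by $\gamma I$ and by $\gamma P(K-K_B)P$. Its $i$th eigenvalue is therefore at most $\gamma\min(1,y_i)$. By the Woodbury identity, as in (3.1),

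$$\sum_{j\in B\setminus A}\rho_j^2(B)\le\gamma\operatorname{Tr}(PZ^\top ZP)\le2\gamma^2\sum_i\frac{y_i}{1+y_i}=2\gamma^2R(B).\qquad\square$$

### 7.2 Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* Constants in this proof may depend on $a$. Put $\eta=1/(96a^2)$ and take $C_1\ge8a/\eta$. Every value of $\tau$ used by SSDA then satisfies $a\varepsilon\le\eta\tau/8$.

**1. Sets from which no deletion is made.** We show that if rule 1 is unavailable at $B\in\mathcal B$, then

$$\eta\,\ell_2(B)\tau\le\min\{s,\ h(B)_++\ell_1(B)\tau\}. \tag{7.4}$$

Suppose that (7.4) fails, and write $m=\ell_2(B)\ge1$. Then $\ell_1(B)<\eta m$, so $\ell(B)\le2m$. Moreover, $s<\eta m\tau$ or $h(B)<\eta m\tau$.

On subsets of $B$, let $\widetilde\phi$ be $\phi$ computed with $\widetilde S$ in place of $S$. Since $\widetilde S\succeq S_{BB}$, the two formulas for $f$ and (4.5) give

$$\phi(B')\ge\widetilde\phi(B')\quad(B'\subseteq B),\qquad\widetilde\phi(B)\ge\phi(B)-\eta m\tau/4. \tag{7.5}$$

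Let $q=\lceil\eta m\rceil$. We prove by induction that $\widetilde\phi(B_i)\ge\widetilde\phi(B)-i\tau/2$ for $0\le i\le q$. Assume this for some $i<q$. Since $i<\eta m$, we have $\ell_2(B_i)\ge m/2$ and $\ell(B_i)\le3m$. By (7.5),

$$h(B_i)\le h(B)+3\eta m\tau/4.$$

If $h(B)<\eta m\tau$, then (4.3) yields $R(B_i)\le3a\eta m\tau$. If $s<\eta m\tau$, the same bound follows from $R(B_i)\le s$. By (4.6), the index $j$ deleted from $B_i$ therefore satisfies

$$r_j-r_0(B_i)\le\frac{2a}m\,(3a\eta m\tau+5m\varepsilon)\le8a^2\eta\tau=\tau/12 .$$

Since $1-r_0(B_i)\ge1/3$, identity (2.1) for $\widetilde S$ gives

$$\widetilde\phi(B_i)-\widetilde\phi(B_{i+1})=\log\frac{1-r_0(B_i)}{1-r_j}\le-\log(1-\tau/4)\le\tau/2.$$

This completes the induction. Using (7.5) again,

$$J_\tau(B_q)-J_\tau(B)\ge q\tau/2-\eta m\tau/4\ge\tau/4.$$

Thus rule 1 is available, which proves (7.4).

**2. Sets from which no move is made.** Suppose that rules 1 and 2 are both unavailable at $B\in\mathcal B$. By (4.4), $h(B)\le2a\ell_1\tau+\eta\ell_2\tau/8$. Substituting in (7.4) gives $\ell_2\le4a\ell_1/\eta$. Together with (4.3) and Theorem 1, this yields

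$$\ell(B)\le C\ell_1(B),\qquad h(B)\le C\ell_1(B)\tau,\qquad\sum_{j\in A\setminus B}\rho_j^2\le C\ell_1(B)\tau. \tag{7.6}$$

By the last bound, at least half of the indices in $A\setminus B$ have $\rho_j^2<2C\tau$. The first bound then gives (4.1) when $\tau=\tau_*$.

**3. Sizes of the visited sets.** Since $\ell(B)\le s+|B|$ and $a\varepsilon\le\tau/2$, (4.3) implies

$$J_\tau(B)\le\phi(A)+s\tau/2-|B|\tau/2\qquad(B\in\mathcal B). \tag{7.7}$$

Consider the run for as long as it stays in $\mathcal B$. At the initial value $\tau>1/2$, additions are made only from sets with $\ell_2\le2s/\eta$, by (7.4). All sets visited at this value therefore have size at most $Cs$.

Each later value of $\tau$ starts from a set that satisfies (7.6) with $2\tau$ in place of $\tau$. That set has $J_\tau\ge\phi(A)-Cs\tau$. Moves increase $J_\tau$, so (7.7) again bounds all sizes by $Cs$, with a constant that does not depend on $\tau$. A move adds at most one index. If $C_1$ is large enough, the run therefore never leaves $\mathcal B$.

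**4. The number of moves.** Each move gains at least $\tau/4$. By (7.7) and $J_\tau(\emptyset)=0$, there are at most $8f(A)+2s$ moves at the initial value of $\tau$. There are at most $Cs$ moves at each later value. Since $\tau_*\ge1/n$, there are at most $\log_2n$ later values. $\square$

*Proof of Theorem 2.* The condition $C_1\varepsilon\le1$ implies $n\ge C_1L$. By Lemma 11 with $E=A$, we have $H_A^{-1}\preceq9(1+\kappa)I$ with probability at least $1-\delta/2$. The matrix $H_A^{-1}-I$ has rank at most $s$, so on this event $f(A)\le s\log\{9(1+\kappa)\}$. Now combine Lemma 3 with Theorems 4 and 5. For the last statement, (4.2) and $\rho_{\min}\le1$ ensure that $C_1\varepsilon\le1$. $\square$

### 7.3 Proof of Theorem 4

Fix $B\in\mathcal B\setminus\{A\}$. Put $E=A\cup B$, $M=A\setminus B$ and $t=t_B$. The events used below fail with total probability at most $10e^{-t}$, so (7.3) makes the conclusions uniform in $B$.

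Apply Lemma 10(b) to a fixed chain from $A$ to $E$. All $x_i$ vanish, so $|\phi(E)-\phi(A)|\le C\ell\varepsilon$. Apply it also to a fixed chain $B=F_0\subset\dots\subset F_{\ell_1}=E$, whose steps have vectors $w_i$ and values $x_i=w_i^\top H_{F_{i-1}}w_i$. By (7.1), $\sum_iw_iw_i^\top=K-K_B$. Since $H_E\preceq H_{F_{i-1}}\preceq H_B$, we obtain

$$c\sum_i\min(1,w_i^\top H_Ew_i)-C\ell\varepsilon\le h(B)\le C\operatorname{Tr}\{H_B(K-K_B)\}+C\ell\varepsilon. \tag{7.8}$$

**1. Proof of (4.3).** Let $y_i=(I+K)^{-1/2}w_i$. Then $\sum_iy_iy_i^\top\preceq I$ and $\sum_i\|y_i\|_2^2=R(B)$. With the projection $\Pi$ from Lemma 12(a),

$$\sum_i\min(1,w_i^\top H_Ew_i)\ge\frac1{129}\sum_iy_i^\top(I-\Pi)y_i\ge\frac{R(B)-\operatorname{rank}\Pi}{129}.$$

Since $\operatorname{rank}\Pi\le32t/n\le C\ell\varepsilon$, (4.3) follows from (7.8).

**2. Proof of (4.4).** If $M$ is empty, then $K_B=K$ and (7.8) suffices. Otherwise use Lemma 9 with $F=B$. Write

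$$\mu=\Delta_{M\cdot B}H_B^{1/2},\qquad d=\nu-|B|,\qquad v=\operatorname{Tr}\Sigma_{M\cdot B}\le\gamma\ell_1.$$

Conditionally on the rows in $B$, the inner product $\langle\mu,\xi-\mu\rangle$ is centered Gaussian with variance at most $\gamma\|\mu\|_F^2/n$. By its tail bound and (F2), with probability at least $1-3e^{-t}$,

$$\|\xi\|_F^2\ge\frac{\|\mu\|_F^2}2+\frac{kv}n-C\,\frac{\sqrt{k\ell_1t}+t}n,\qquad\operatorname{Tr}S_{M\cdot B}\le\frac{dv}n+C\,\frac{\sqrt{d\ell_1t}+t}n.$$

This event does not depend on $\tau$. The hypothesis of (4.4) gives $\|\xi_j\|_2^2\le(k/d+C\tau)(S_{M\cdot B})_{jj}$ for every $j\in M$, because $k/d\le2$ and $\tau\le1$. Sum over $j$ and insert the two bounds. The terms $kv/n$ cancel. Using $(k/d)\sqrt d\le\sqrt{2k}$ and $\operatorname{Tr}S_{M\cdot B}\le C(\ell_1+t/n)$, we get

$$\|\mu\|_F^2\le C\ell_1\tau+C\,\frac{\sqrt{k\ell_1t}+t}n\le C(\ell_1\tau+\ell\varepsilon).$$

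By (7.1), $\operatorname{Tr}\{H_B(K-K_B)\}=\|\Sigma_{M\cdot B}^{-1/2}\mu\|_F^2\le\gamma\|\mu\|_F^2$. Now (7.8) gives (4.4). $\square$

### 7.4 Proof of Theorem 5

Inequality (4.5) follows from Lemma 12(b), applied with $E=A\cup B$ and $t=t_B$, and from (7.3).

For (4.6), fix $B\in\mathcal B$ and $B'\subseteq B$ with $N=B'\setminus A\ne\emptyset$. Put $E=A\cup B$, $t=t_B+t_{B'}$ and $r_0=r_0(B')$. We prove (4.6) with failure probability at most $e^{-t}$. Both $B$ and $B'$ differ from $A$, so by (7.3) the sum of these probabilities over all pairs is at most $(\delta/1000)^2$.

**1. A set of typical data.** Let $\mathcal G$ be the closed set of values of $(D_E,U_E)$ that are regular in the sense of Lemma 11 and satisfy

$$z_j(B'\setminus j)\le Cx_j(B'\setminus j)+C\varepsilon\qquad\text{for all }j\in N.$$

By Lemma 10(a) at level $3L$ and Lemma 11, $\mathbb P(\mathcal G)\ge1-2pe^{-3L}-3e^{-cn}\ge1/2$.

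By (2.1),

$$r_j(S_{B'B'},D_{B'})-r_0=(1-r_0)\big(1-e^{-z_j(B'\setminus j)}\big)\le\min\{1,z_j(B'\setminus j)_+\}.$$

On $\mathcal G$, Lemma 11 and (7.2) give $\min\{1,x_j(B'\setminus j)\}\le18\rho_j^2(B')$. Hence on $\mathcal G$,

$$r_j(S_{B'B'},D_{B'})\le r_0+C\rho_j^2(B')+C\varepsilon\qquad(j\in N). \tag{7.9}$$

**2. The stabilized data are close to typical data.** By (F4) and (C1), with probability at least $1-e^{-t}$ there is $(D^\circ,U^\circ)\in\mathcal G$ within Frobenius distance $\zeta=\sqrt{2\gamma t/n}$ of $(D_E,U_E)$.

Obtain $\widetilde U$ from $U_B$ by raising its singular values below $\sqrt\omega$ to $\sqrt\omega$. Then $\widetilde U\widetilde U^\top=\widetilde S$. All singular values of $U_B^\circ$ are at least $\sqrt\omega$, so (F5) gives $\|\widetilde U-U_B\|_F\le\|U_B^\circ-U_B\|_F$. Restricting to the rows in $B'$,

$$\|D_{B'}-D^\circ_{B'}\|_F\le\zeta,\qquad\|\widetilde U_{B'}-U^\circ_{B'}\|_F\le2\zeta.$$

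Both $\widetilde U_{B'}$ and $U_{B'}^\circ$ have smallest singular value at least $\sqrt\omega$.

**3. A Lipschitz bound that does not involve the means.** For $X$ of full row rank, let $X^+=X^\top(XX^\top)^{-1}$. Wedin's identity (see [20]) reads

$$X'^+-X^+=X'^+(X-X')X^+-(I-X'^+X')(X-X')^\top(XX^\top)^{-1}.$$

If both smallest singular values are at least $\sqrt\omega$, it gives

$$\|X'^+-X^+\|_F\le2\omega^{-1}\|X-X'\|_F. \tag{7.10}$$

For a pair $(D',U')$ with rows indexed by $B'$, put $X=(D',U')$ and $X_0=(0,U')$. Since $XX_0^+=I$,

$$(X_0^+-X^+)^\top(X_0^+-X^+)=(U'U'^\top)^{-1}-(U'U'^\top+D'D'^\top)^{-1}.$$

Let $\beta_1$ and $\beta_2$ be the Frobenius norms of the columns indexed by $N$ in $X_0^+-X^+$ and in $X_0^+$, respectively. Then $\beta_1^2/\beta_2^2$ is the average of $r_j(U'U'^\top,D')$ over $j\in N$, with weights proportional to $[(U'U'^\top)^{-1}]_{jj}$. In particular, $\beta_1\le\beta_2$.

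Write $\beta_i$ for the values at $(D_{B'},\widetilde U_{B'})$ and $\beta_i^\circ$ for the values at $(D^\circ_{B'},U^\circ_{B'})$. By step 2 and (7.10), $|\beta_i-\beta_i^\circ|\le C\zeta$.

**4. Conclusion.** At the regular point, the unnormalized weights lie in $[1/(4\gamma),4\gamma]$. By (7.9) and Theorem 1,

$$(\beta_1^\circ/\beta_2^\circ)^2\le r_0+C\{R(B')/|N|+\varepsilon\},\qquad\beta_2^\circ\ge c\sqrt{|N|}.$$

Moreover,

$$\frac{\beta_1}{\beta_2}-\frac{\beta_1^\circ}{\beta_2^\circ}=\frac{\beta_1-\beta_1^\circ}{\beta_2^\circ}+\frac{\beta_1}{\beta_2}\cdot\frac{\beta_2^\circ-\beta_2}{\beta_2^\circ}\le\frac{C\zeta}{\sqrt{|N|}}.$$

It follows that

$$\min_{j\in N}r_j(\widetilde S_{B'B'},D_{B'})\le\frac{\beta_1^2}{\beta_2^2}\le r_0+C\Big\{\frac{R(B')}{|N|}+\varepsilon+\frac{\zeta^2}{|N|}+\frac{\zeta\sqrt{r_0}}{\sqrt{|N|}}\Big\}.$$

We have $r_0\le Ck/n$, $\zeta^2\le C\{\ell(B)+\ell(B')\}L/n$ and $|N|\le\ell(B')$. Each of the last three terms is therefore at most $C\{\ell(B)+\ell(B')\}\varepsilon/|N|$. This is (4.6). $\square$

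### 7.5 Proof of Theorem 6

We use the primal-dual witness method [21], as in [10], together with the representation of the group lasso as a weighted ridge regression (see [2]).

Let $Z=(D,\sqrt{n/\nu}\,U)^\top$ and $\Upsilon=(I_k,0)^\top$. In this proof, $Z_F$ denotes the *columns* of $Z$ in $F$. The MGSDA objective is $\frac12\|\Upsilon-ZV\|_F^2+\lambda\sum_i\|v_i\|_2$. For $F\subseteq A$, its minimizer $V^F$ over the rows in $F$ is almost surely unique. Let $Q_F=\Upsilon-Z_FV^F$.

The optimality conditions say that $Z_F^\top Q_F=\lambda s_F$, where $\|s_F\|_{\infty,2}\le1$ and $V^F=\Lambda s_F$ with $\Lambda=\operatorname{diag}(\|v_i^F\|_2)$. Hence

$$Q_F=(I+\lambda^{-1}Z_F\Lambda Z_F^\top)^{-1}\Upsilon .$$

This inverse is dominated by $I$, and it dominates the projection onto the orthogonal complement of the columns of $Z_A$. Therefore

$$\|Q_F\|_2\le1,\qquad Q_F^\top\Upsilon\succeq(I+D_A^\top W_{AA}^{-1}D_A)^{-1}\succeq H_A\succeq\frac I{9(1+\kappa)}. \tag{7.11}$$

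Only the last inequality is probabilistic. By Lemma 11, it holds with probability at least $1-\delta/2$.

For $j\notin F$, put $b=\Sigma_{FF}^{-1}\Sigma_{Fj}$. Then $Z_j=Z_Fb+\Upsilon\Delta_{j\cdot F}^\top+e$, where $e$ is centered Gaussian, independent of $Z_F$, and has covariance dominated by $(2\Sigma_{j\cdot F}/n)I$. Thus

$$Q_F^\top Z_j=\lambda s_F^\top b+Q_F^\top\Upsilon\Delta_{j\cdot F}^\top+Q_F^\top e. \tag{7.12}$$

By (F2) and $\|Q_F\|_2\le1$, we have $\|Q_F^\top e\|_2\le\theta\,\Sigma_{j\cdot F}^{1/2}$ with probability at least $1-e^{-2L}$. Use this with $F=A$ for each $j\notin A$, and with $F=A\setminus j$ for each $j\in A$. The total failure probability is at most $\delta/4$.

For $j\notin A$ we have $\Delta_{j\cdot A}=0$. By (4.7) and (7.12), $\|Q_A^\top Z_j\|_2\le\lambda(1-\alpha)+\sigma\theta<\lambda$. Hence $V^A$, padded with zeros, is the unique solution.

For $j\in A$, put $F=A\setminus j$ and $\Omega=\Sigma_{AA}^{-1}$. Then

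$$b=-\Omega_{Fj}/\Omega_{jj},\qquad\Sigma_{j\cdot F}=1/\Omega_{jj},\qquad\Delta_{j\cdot F}^\top=\psi_j/\Omega_{jj}.$$

If row $j$ of $V^A$ vanishes, then $Q_F=Q_A$, and so $\|Q_F^\top Z_j\|_2\le\lambda$. By (7.11) and (7.12),

$$\frac{\|\psi_j\|_2}{9(1+\kappa)}\le\lambda\Omega_{jj}(1+\|b\|_1)+\theta\,\Omega_{jj}^{1/2}\le\lambda\|\Omega\|_\infty+\theta\,\Omega_{jj}^{1/2}.$$

This contradicts the signal condition. $\square$

### 7.6 Proofs of Theorem 7 and Corollary 8

*Proof of Theorem 7.* After a translation, the given model has grand mean zero. Rotating and scaling the observations gives a matrix $X\in\mathbb R^{p\times n}$ with independent columns of covariance $\Sigma/n$ and with mean $\Delta\Upsilon^\top$, where now $\Upsilon=(I_k,0)^\top$ has $n$ rows. Let $K$ and $\Psi$ refer to the given model, and put

$$\Phi=\Psi_{A_0}(I+K)^{-1/2},\qquad Q=(I+K)^{1/2}\Upsilon^\top-\Phi^\top X_{A_0}.$$

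The matrix $Q$ has mean $(I+K)^{-1/2}\Upsilon^\top$, and $\Phi^\top\Sigma_{A_0A_0}\Phi\preceq I$. By (F3), $\|Q\|_2\le4$ with probability at least $1-e^{-n/2}$.

**1. The alternatives.** Let $x=\rho^2/(1-\rho^2)\le2\rho^2\le1/\gamma$. For $j\notin A_0$ and a unit vector $u\in\mathbb R^k$, define a new model by adding to row $j$ of $X$ the vector

$$\sqrt x\,u^\top Q=b^\top X_{A_0}+w^\top\Upsilon^\top,\qquad b=-\sqrt x\,\Phi u,\qquad w=\sqrt x\,(I+K)^{1/2}u.$$

Its covariance is $\Sigma'=(I+e_jb^\top)\Sigma(I+e_jb^\top)^\top$, with $b$ padded by zeros. Since $\|b\|_2\le\sqrt{x\gamma}\le1$ and $(I+e_jb^\top)^{-1}=I-e_jb^\top$, it satisfies (C1) with $4\gamma$. Its support is contained in $A_0\cup j$. It has $w_j(A_0)=w$, so (7.2) gives $\rho_j=\rho$.

Let $T=\Sigma+\Delta\Delta^\top$, and let $T'$ be the same matrix in the new model. Because $\Phi^\top T_{A_0A_0}=(I+K)^{1/2}\Delta_{A_0}^\top$,

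$$T'_{jA_0}=b^\top T_{A_0A_0}+w^\top\Delta_{A_0}^\top=0.$$

For $i\in A_0$, the entry $(T^{-1})_{ii}$ is therefore unchanged, while $(\Sigma^{-1})_{ii}$ increases by $b_i^2$. So $\rho_i$ does not decrease. The new model has support $A_0\cup j$ and $\rho_{\min}=\rho$.

**2. The testing bound.** We use the usual second moment argument for mixtures; see [3]. Condition on $X_{A_0}$, whose law is the same in all the models, and suppose that $\|Q\|_2\le4$. Let $\mathcal L_j$ be the likelihood ratio of the alternative $(j,u)$ to the given model, averaged over uniform $u$. For independent uniform $u$ and $u'$,

$$\mathbb E_0\mathcal L_j^2=\mathbb E\exp(nx\,u^\top QQ^\top u')\le\exp\Big[\min\Big\{16nx,\frac{(16nx)^2}{2k}\Big\}\Big]\le\sqrt m.$$

Here we used $\mathbb E\exp(y^\top u)\le\exp\{\|y\|_2^2/(2k)\}$ and $16nx\le\frac12\max(\log m,\sqrt{k\log m})$. By the Cauchy–Schwarz inequality, any estimator $\widehat A$ has average conditional success probability

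$$\frac1m\sum_j\mathbb E_0\big[\mathcal L_j\mathbf 1\{\widehat A=A_0\cup j\}\big]\le m^{-3/4}\sum_j\mathbb P_0(\widehat A=A_0\cup j)^{1/2}\le m^{-1/4}.$$

Adding the probability that $\|Q\|_2>4$ completes the proof. $\square$

*Proof of Corollary 8.* Take $\Sigma=I$ and split $s-1$ variables into at most $k$ blocks of size at most $\lceil s/k\rceil$. Let the nonzero columns of $\Delta$ be the indicators of these blocks, normalized to unit length. By (3.1), each of these variables has $\rho_j^2\ge1/(2\lceil s/k\rceil)\ge\rho^2$. Apply Theorem 7 with $\gamma=1$. Since $m\ge p/2+1\ge51$ and $n\ge2$, its bound is below $3/4$.

The upper bound is Theorem 2 with $\delta=1/4$. If $k\le\log p$, then $n_*\ge4\max(k,s)\ge s+G$. $\square$

### 7.7 Auxiliary Technical Results

We use the following standard facts. Each one-sided inequality in (F1)–(F4) holds with probability at least $1-e^{-t}$.

- **(F1)** [5, Lemma 8.1]. A noncentral $\chi^2_d(y)$ variable lies between $d+y-2\sqrt{(d+2y)t}$ and $d+y+2\sqrt{(d+2y)t}+2t$.
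- **(F2)** [13, Lemma 1]. For weights $b_i\ge0$ and independent standard Gaussian $g_i$, the sum $\sum_ib_i(g_i^2-1)$ lies between $-2\|b\|_2\sqrt t$ and $2\|b\|_2\sqrt t+2t\max_ib_i$.
- **(F3)** [7, Theorem II.13]. The singular values of a standard Gaussian $m\times m'$ matrix with $m\le m'$ lie between $\sqrt{m'}-\sqrt m-\sqrt{2t}$ and $\sqrt{m'}+\sqrt m+\sqrt{2t}$.
- **(F4)** Gaussian isoperimetry [14]. A standard Gaussian vector is within distance $\sqrt{2t}$ of any fixed closed set of probability at least $1/2$.
- **(F5)** Mirsky's inequality [20]. Ordered singular values satisfy $\sum_i\{\sigma_i(X)-\sigma_i(X')\}^2\le\|X-X'\|_F^2$.

We also use the Chernoff bound

$$\mathbb P(\chi_d^2\le du)\le(eu)^{d/2},\qquad u>0. \tag{7.13}$$

Throughout this subsection, $n\ge2G$. The first lemma is the classical distribution theory behind Rao's test for additional information; see [16, Chapter 12].

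**Lemma 9.** *Let $F$ and $M$ be disjoint with $|F|+|M|<\nu$, and put $\xi=(D_M-S_{MF}S_{FF}^{-1}D_F)H_F^{1/2}$. Conditionally on $(D_F,U_F)$, the columns of $\xi-\Delta_{M\cdot F}H_F^{1/2}$ are independent $\mathcal N(0,\Sigma_{M\cdot F}/n)$. They are independent of $nS_{M\cdot F}$, which is Wishart with $\nu-|F|$ degrees of freedom and scale $\Sigma_{M\cdot F}$. For $j\in M$,*

$$f(F\cup j)-f(F)=\log\{1+\|\xi_j\|_2^2/(S_{M\cdot F})_{jj}\}.$$

*Proof.* Let $b=\Sigma_{MF}\Sigma_{FF}^{-1}$, and write $U_M=bU_F+E_U$ and $D_M=bD_F+\Delta_{M\cdot F}+E_D$. The columns of $E_U$ and $E_D$ are independent $\mathcal N(0,\Sigma_{M\cdot F}/n)$, and they are independent of $(D_F,U_F)$. Then

$$\xi H_F^{-1/2}=\Delta_{M\cdot F}+E_D-E_UU_F^\top S_{FF}^{-1}D_F,\qquad S_{M\cdot F}=E_U(I-U_F^\top S_{FF}^{-1}U_F)E_U^\top .$$

The noise in the first expression has covariance $H_F^{-1}\otimes\Sigma_{M\cdot F}/n$. The two expressions involve projections of $E_U$ onto orthogonal subspaces, so they are independent. The last claim follows from the sample version of (7.1) and the matrix determinant lemma. $\square$

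**Lemma 10.** *(a) Let $|F\cup j|\le n/32$ with $j\notin F$, and let $t>0$. Conditionally on $(D_F,U_F)$, each of the two inequalities*

$$c\min\{1,x_j(F)\}-C\varepsilon_t\le z_j(F)\le Cx_j(F)+C\varepsilon_t$$

*holds with probability at least $1-2e^{-t}$.*

*(b) Let $F_i=F_{i-1}\cup j_i$, $1\le i\le q$, be a fixed chain with $q\le\ell$ and $|F_q|\le n/32$. Put $x_i=x_{j_i}(F_{i-1})$. With probability at least $1-2e^{-6\ell L}$,*

$$c\sum_i\min(1,x_i)-C\ell\varepsilon\le\phi(F_q)-\phi(F_0)\le C\sum_ix_i+C\ell\varepsilon .$$

*Proof.* (a) Put $x=x_j(F)$ and $d=\nu-|F|\in[n/4,n]$, so that $k/d\le2$. By Lemma 9,

$$z_j(F)=\log(1+Y_1/Y_2)-\log(1+k/d),$$

where $Y_1\sim\chi_k^2(nx)$ and $Y_2\sim\chi_d^2$ are conditionally independent. By (F1), each side of

$$k+nx/2-4n\varepsilon_t\le Y_1\le k+2nx+6n\varepsilon_t$$

holds with probability at least $1-e^{-t}$.

If $t\le d/16$, the same is true of each side of $d-2\sqrt{dt}\le Y_2\le d+3\sqrt{dt}$, and both endpoints lie in $[d/2,2d]$. Since $k\sqrt{dt}/d^2\le C\varepsilon_t$, each side of

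$$x/4-C\varepsilon_t\le Y_1/Y_2-k/d\le Cx+C\varepsilon_t$$

holds with probability at least $1-2e^{-t}$. The claim follows because $\log(1+y)$ is increasing and 1-Lipschitz on $[0,\infty)$, with derivative at least $1/4$ on $[0,3]$.

If $t>d/16$, then $\varepsilon_t\ge1/64$, and the lower bound follows from $z_j(F)\ge-\log3$. By (7.13), $Y_2\ge de^{-1-2t/d}$ with probability at least $1-e^{-t}$. With the upper bound on $Y_1$, this gives $z_j(F)\le1+2t/d+Y_1/d\le Cx+C\varepsilon_t$.

(b) Write $z_i=z_{j_i}(F_{i-1})$, and let $(y_i)$ be either of the sequences $z_i-Cx_i$ and $c\min(1,x_i)-z_i$. Since $\varepsilon_t\le\varepsilon(1+t/L)$, part (a) shows that $y_i'=L\{y_i/(C\varepsilon)-1\}$ exceeds $t$ with conditional probability at most $2e^{-t}$, given the rows in $F_{i-1}$. Hence the conditional mean of $e^{y_i'/2}$ is at most $3$. By iterated conditioning and Markov's inequality,

$$\mathbb P\Big(\sum_iy_i'>16\ell L\Big)\le3^\ell e^{-8\ell L}\le e^{-6\ell L}.$$

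Outside this event, $\sum_iy_i\le17C\ell\varepsilon$. $\square$

For a set $E$, the matrices $\Xi_1=\Sigma_{EE}^{-1/2}(D_E-\Delta_E)$ and $\Xi_2=\Sigma_{EE}^{-1/2}U_E$ have independent $\mathcal N(0,1/n)$ entries. We call $(D_E,U_E)$ *regular* if $\|\Xi_1\|_2\le1$ and all singular values of $\Xi_2$ lie in $[1/2,2]$.

**Lemma 11.** *Let $\Sigma$ be positive definite and $|E|\le n/32$. The data on $E$ are regular with probability at least $1-3e^{-cn}$, where $c$ is absolute. For regular data and every $F\subseteq E$,*

$$\Sigma_{FF}/4\preceq S_{FF}\preceq4\Sigma_{FF},\qquad(I+K_F)/9\preceq H_F^{-1}\preceq9(I+K_F).$$

*Proof.* The probability bound is (F3), since $k\le n/2\le\nu\le n$. The first pair of inequalities holds on $E$ and passes to principal submatrices. Next, $y_F^\top\Sigma_{FF}^{-1}y_F\le y^\top\Sigma_{EE}^{-1}y$ for every $y\in\mathbb R^E$. Hence, for all $u\in\mathbb R^k$,

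$$\big|\,\|\Sigma_{FF}^{-1/2}D_Fu\|_2-(u^\top K_Fu)^{1/2}\big|\le\|u\|_2 .$$

Combine this with the first pair and the inequality $(y+y')^2\le2y^2+2y'^2$. $\square$

**Lemma 12.** *Assume (C1) and $n\ge C$. Let $A\subseteq E$, $|E|\le n/32$ and $t>0$. With probability at least $1-2e^{-t}$, both of the following hold.*

*(a) There is an orthogonal projection $\Pi$ of rank at most $32t/n$ such that*

$$(I+K)^{1/2}H_E(I+K)^{1/2}\succeq(I-\Pi)/129 .$$

*(b) For every $B\subseteq E$, the matrix $\widetilde S$ built from $S_{BB}$ satisfies $\log\det\widetilde S-\log\det S_{BB}\le Ct/n$.*

*Proof.* By (F4) and Lemma 11, with probability at least $1-e^{-t}$ the pair $(\Xi_1,\Xi_2)$ is within distance $\sqrt{2t/n}$ of a regular pair. Call a singular value bad if it belongs to $\Xi_1$ and exceeds $2$, or belongs to $\Xi_2$ and is below $1/4$. By (F5), there are at most $32t/n$ bad singular values.

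(a) Consider the vectors $u\in\mathbb R^k$ such that $u$ is orthogonal to the bad right singular vectors of $\Xi_1$, and $\Sigma_{EE}^{-1/2}D_Eu$ is orthogonal to the bad left singular vectors of $\Xi_2$. They form a subspace of codimension at most $32t/n$. On this subspace,

$$u^\top H_E^{-1}u\le\|u\|_2^2+16\,(2u^\top Ku+8\|u\|_2^2)\le129\,u^\top(I+K)u.$$

The claim follows from the Courant–Fischer theorem.

(b) Let $m=|E|$, and let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $\Xi_2\Xi_2^\top$. By (C1) and interlacing, the $i$th smallest eigenvalue of $S_{BB}$ is at least $\lambda_i/\gamma$. Therefore

$$\log\det\widetilde S-\log\det S_{BB}\le\sum_{i:\,\lambda_i<1/16}\log(1/\lambda_i),$$

and the sum has at most $32t/n$ terms. It suffices to show that with probability at least $1-e^{-t}$,

$$\sum_{i\le r}\log(1/\lambda_i)\le Cr+16t/n\qquad\text{for all }1\le r\le m. \tag{7.14}$$

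Fix $r$, and put $\Omega=(\Xi_2\Xi_2^\top)^{-1}$. By a volume argument, the $m\times r$ matrices with orthonormal columns have a $1/2$-net in operator norm of size at most $5^{mr}$. Let $O_*$ contain the leading $r$ eigenvectors of $\Omega$, and let $O$ be a nearest point of the net. The singular values of $O_*^\top O$ are at least $1/2$, so

$$\det(O^\top\Omega O)\ge4^{-r}\prod_{i\le r}\lambda_i^{-1}.$$

For fixed $O$, the matrix $n(O^\top\Omega O)^{-1}$ is standard Wishart with $\nu-m+r$ degrees of freedom. Its determinant is a product of independent $\chi^2_{\nu-m+i}$ variables, $1\le i\le r$ [17, Theorems 3.2.11 and 3.2.15]. For $d\in[n/4,n]$, integrating (7.13) gives $\mathbb E(n/\chi_d^2)^{n/16}\le2(4e)^{n/16}$. Summing over the net,

$$\mathbb E\prod_{i\le r}\lambda_i^{-n/16}\le5^{mr}\,4^{rn/16}\,\{2(4e)^{n/16}\}^r\le e^{C'rn}.$$

By Markov's inequality, for $C$ large enough, (7.14) fails at a given $r$ with probability at most $2^{-r}e^{-t}$. Summing over $r$ completes the proof. $\square$
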